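# A Square-Root Law for Random Multi-Component 2QBFs with Three or More Existential Literals per Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the universal variables of a random $\forall\exists$ formula move its phase transition away from that of random $k$-SAT, and how this distance changes when the matrix is a disjunction of $t$ independent components. We answer the question, up to constant factors, for the Chen–Interian model and for the controlled and generalized controlled models of Amendola, Ricca and Truszczynski. Suppose that clauses have a fixed number of universal literals and a fixed number $k\ge3$ of existential ones, that there are $n$ existential and $A$ universal variables with $A\to\infty$ and $A=O(n)$, and that $t$ is fixed. Then the distance is of order $\sqrt{An/t}$ clauses, with constants independent of $t$. In particular, when $A$ is proportional to $n$, the critical densities depend on $t$, contrary to two statements in the preprint describing these models. The main step is a Gaussian bound on both tails of the random $k$-SAT transition, for every fixed $k\ge3$. In the lower tail the bound necessarily excludes formulas with small overconstrained subformulas.

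## 1 Introduction

Random formulas are a standard source of benchmarks for satisfiability (SAT), quantified boolean formula (QBF) and answer set solvers. Hard instances tend to appear near a phase transition, so it matters where the transition of a model lies and how its parameters move it.

For random $k$-CNF formulas over $n$ variables, with $k\ge3$, much is now known. Friedgut [12] proved that the transition is sharp. Carenini [5] proved that it has a limiting density $\rho(k)$, another proof was given by OpenAI [15, 13], and Achlioptas and Vorobyev [1] determined the value. Wilson [18] showed that the transition is at least of order $\sqrt n$ clauses wide. This is tight, as the length of the first unsatisfiable prefix has variance $\Theta(n)$ [16]. At each fixed density above $\rho(k)$, linearly many clauses must be violated [17], which makes satisfiability exponentially unlikely there.

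Less is known about QBFs $\forall X\exists Y\,G$. Chen and Interian [6] introduced the standard model and showed that its transition occurs at linearly many clauses when $|X|$ and $|Y|$ are proportional. Creignou et al. [8] located the transition for clauses with one universal and two existential literals. Amendola, Ricca and Truszczynski [2] added two constructions. In their *controlled* models, all assignments to $X$ leave the same number of clauses. In their *multi-component* models, $G$ is a disjunction of $t$ independent CNF formulas. For the basic controlled model with $k$ existential literals per clause, they confined the critical ratio $|X|/|Y|$ to $[\rho(k)/2,\rho(k)]$. A two-choice strategy of Dani et al. [9] implies that the ratio is strictly below $\rho(k)$.

Theorems 3.3 and 3.4 of the preprint [2] state that the critical densities of QBFs do not depend on $t$. They rest on the identity $q_t=1-(1-q_1)^t$, where $q_t$ is the probability that a $t$-component formula is true. This identity holds for propositional formulas. For QBFs only the inequality $\ge$ holds, because different assignments to $X$ may be answered by different components. This suggests a question. *How many clauses are $A$ universal variables worth when they must defeat $t$ components at once?*

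In this paper we show that the answer is of order $\sqrt{An/t}$. We assume a fixed clause shape with $k\ge3$ existential literals, a fixed $t$, and $A\to\infty$ with $A=O(n)$. Let $M$ be the expected number of clauses that an assignment to $X$ leaves in a component, and let $m^*$ be the median of the $k$-SAT transition. With probability tending to 1, the QBF is true if $M\le m^*-K\sqrt{An/t}$ and false if $M\ge m^*-c\sqrt{An/t}$. The constants $c,K>0$ do not depend on $t$.

A variance bound cannot give this, since there are $2^A$ assignments to control. We therefore determine the tails of the $k$-SAT transition. For $k\ge3$ and $\sqrt n\ll d\le cn$, a formula with $m^*+d$ clauses is satisfiable with probability $\exp(-\Theta(d^2/n))$. The same estimate holds for the probability that a formula with $m^*-d$ clauses is unsatisfiable although all its small subformulas have more variables than clauses.

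Several earlier ideas enter the proof. Frozen variables are estimated in [5, 15, 13] by removing one variable and comparing shortened clauses with full ones. We iterate that step along a chain of variables. We keep the chain consistent by a matching argument in the style of Ben-Sasson and Galesi [4]. Our martingale inequality is in the spirit of stochastic proofs of isoperimetric inequalities [3, 11]. The bounds in the opposite direction use Wilson's idea [18] of clauses that cannot affect satisfiability.

## 2 Preliminaries

Throughout, $k\ge3$ is fixed and $n$ is large. We write *whp* for "with probability tending to 1 as $n\to\infty$". The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $k$ and on the parameters $a$, $\eta$, $r_0$ introduced below, but never on $n$, $A$ or $t$.

### 2.1 The fixed-length clause model

A $k$-clause consists of $k$ literals on distinct variables from $Y=\{y_1,\dots,y_n\}$. There are $N=2^k\binom nk$ of them. The formula $F(m)$ consists of $m$ independent uniform $k$-clauses. We define
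$$m^*=\min\{m:\ \Pr(F(m)\text{ is satisfiable})\le 1/2\}.$$
The expected number of satisfying assignments is $2^n(1-2^{-k})^m$, so $m^*\le 2^kn$. The next result is needed only in Corollary 4.1, to express our bounds as densities.

**Theorem 2.1** (Carenini [5]; see also [15, 13]). *For every $k\ge3$ there is $\rho(k)>0$ such that $F(\lfloor\rho n\rfloor)$ is whp satisfiable if $\rho<\rho(k)$ and whp unsatisfiable if $\rho>\rho(k)$. In particular, $m^*/n\to\rho(k)$.*

We also use continuous time. Let uniform clauses arrive in a Poisson process of rate 1, and let $F_s$ be the set of clauses that have arrived by time $s$. Each clause belongs to $F_s$ independently, with probability $1-e^{-s/N}$. We write $F+C$ for $F\cup\{C\}$. For every function $\varphi$ and an independent uniform clause $C$,
$$\frac{d}{ds}\,\mathbb E\varphi(F_s)=\mathbb E[\varphi(F_s+C)-\varphi(F_s)].\tag{1}$$

### 2.2 The Chen–Interian and controlled models

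Fix $a\ge1$ and let $X=\{x_1,\dots,x_A\}$. We consider QBFs
$$\forall X\exists Y\,(G_1\vee\dots\vee G_t),$$
whose *components* $G_j$ are independent CNF formulas. Each clause has a universal part, consisting of $a$ literals on distinct variables of $X$, and an existential part, which is a $k$-clause. The existential parts are uniform, independent of each other, and independent of the universal parts.

- In the Chen–Interian model $t$-$Q(a,k;A,n;m)$, each component has $m$ clauses, with independent uniform universal parts. We set $M=m/2^a$.
- In the generalized controlled model $t$-$Q^{gctd}(a,k,A,n)$, each possible universal part occurs exactly once in each component. We set $M=\binom Aa$. The case $a=1$ is the controlled model $t$-$Q^{ctd}(k+1,A,n)$.

We call $M$ the *load*. The $2^aM$ existential parts of a component form its *pool*. Given an assignment to $X$, the *residual formula* of a component consists of the existential parts of those clauses whose universal literals are all false. Its expected length is $M$. The QBF is false exactly when some assignment makes all $t$ residual formulas unsatisfiable.

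## 3 Tails of the fixed-length clause model

Our plan is to show that an unlikely outcome forces many frozen variables, relative to its probability, and that frozen variables in turn force this probability to change quickly with the number of clauses. We first set aside unsatisfiability with a local cause.

### 3.1 Sparse formulas

Fix a small $\eta>0$. We view formulas as sets of clauses, and write $V(S)$ for the set of variables of $S$.

A formula $F$ is *sparse* if $|V(S)|>|S|$ for every nonempty $S\subseteq F$ with $|S|\le\eta n$. For $D\subseteq Y$, it is *$D$-sparse* if these sets also satisfy $|V(S)\setminus D|\ge|S|$. This property is preserved when $F$ or $D$ shrinks. For $|D|\le1$ it is the same as sparseness.

A nonempty set $S$ of clauses is *dense* if $|S|\le2\eta n$ and $|V(S)|\le\frac32|S|$. A formula is *$u$-thin* if it contains no dense set of $u$ or more clauses. The first lemma is a standard count (cf. [7]).

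**Lemma 3.1.** *Fix $B>0$ and let $\eta$ be small enough in terms of $B$. Let $F$ be $F(m)$ or $F_s$, with $m,s\le Bn$. Then $F$ is sparse whp. For every integer $u\ge1$, it is $u$-thin with probability at least $1-e^{-u}$.*

*Proof.* The probability of a dense set of $j$ clauses is at most
$$\binom{n}{\lfloor 3j/2\rfloor}\frac{(Bn)^j}{j!}\Big(\frac{3j}{2n}\Big)^{3j}\le\big(KB\sqrt{j/n}\big)^j .$$
For small $\eta$ this is at most $6^{-j}$, which gives the second claim. By dominated convergence, the sum over $1\le j\le2\eta n$ tends to 0. A formula with no dense set is sparse. ∎

From now on $T=2^{k+2}n$, and $\eta\le1$ is small enough for $B=2^{k+2}$. By Hall's theorem, a sparse formula with at most $\eta n$ clauses is satisfiable. Thus $m^*\ge\eta n$.

**Lemma 3.2.** *Let $F$ be $D$-sparse and $u$-thin, where $u\ge1$ is an integer and $2|D|\le u\le\eta n$.*

1. *The fraction of clauses $C$ for which $F+C$ is not $D$-sparse is at most $(3ku/n)^3$.*
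2. *Every $C\in F$ has a variable $y\notin D$ such that $F\setminus\{C\}$ is $(D\cup\{y\})$-sparse.*

*Proof.* Consider sets $S\subseteq F$ with $|S|\le\eta n$. Say that $S$ has *type 1* if $|V(S)|=|S|+1$, and *type 2* if $|V(S)\setminus D|=|S|$. Let $U_i$ be the union of all sets of type $i$. We claim that $|U_1|,|U_2|<u$.

Build a union $U$ by adding sets $S$ of one type, one at a time. A set of type 1 that meets $U$ brings at most $|V(S)|-|V(S\cap U)|\le|S\setminus U|$ new variables. If it does not meet $U$, it brings at most $|S|+1\le\frac32|S|$, because $|S|\ge k-1\ge2$. So for type 1 we always have $|V(U)|\le\frac32|U|$. In the same way, a set of type 2 brings at most $|S\setminus U|$ new variables outside $D$. So for type 2 we always have $|V(U)\setminus D|\le|U|$.

Suppose that $|U|$ reaches $u$. At the first such step, $2|D|\le|U|\le2\eta n$, so $U$ is dense in both cases. This contradicts thinness and proves the claim.

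For part 1, suppose that $S+C$, with $S\subseteq F$, violates $D$-sparseness. If $|V(S+C)|\le|S|+1$, then $S$ has type 1 and $V(C)\subseteq V(S)$. If $|V(S+C)\setminus D|\le|S|$, then $S$ has type 2 and $V(C)\subseteq V(S)\cup D$. Hence $V(C)$ lies in $V(U_1)\cup V(U_2)\cup D$, which has at most $3ku$ elements.

For part 2, form $U_2$ within $F\setminus\{C\}$. Then $|U_2+C|\le\eta n$ and $|V(U_2)\setminus D|\le|U_2|$. As $F$ is $D$-sparse, $C$ has a variable $y\notin V(U_2)\cup D$. No subset of $F\setminus\{C\}$ of type 2 involves $y$, so $y$ can be added to $D$. ∎

### 3.2 Forbidden literals

A literal is *forbidden* in a satisfiable formula if it is false in every satisfying assignment. Adding a clause destroys satisfiability exactly when all its literals are forbidden.

Let $f^-$ be the indicator of "unsatisfiable and sparse", and $f^+$ the indicator of "satisfiable and sparse". For $s\le T$ and an independent uniform clause $C$, put
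$$\begin{aligned}
R^\pm(s)&=\mathbb E f^\pm(F_s),\\
\alpha(s)&=\Pr(F_s\text{ is satisfiable and sparse, and }y_1\text{ is forbidden}),\\
\beta^\pm(s)&=\Pr(f^\pm(F_s)=1\text{ and }F_s+C\text{ is not sparse}).
\end{aligned}$$
We omit the sign in statements that hold for both signs.

**Lemma 3.3.** *For every $s\le T$ and $\gamma>0$,*
$$R(s)\le\frac{\alpha(s)}{\gamma}+\frac{\beta(s)}{\gamma^2}+R(s)^2e^{4\gamma^2T}.$$

*Proof.* Let $g^\ell(F)$ indicate that $F$ is satisfiable and sparse and that the literal $\ell$ is forbidden. Let $h^C(F)$ indicate that $f(F)=1$ and $F+C$ is not sparse. Let $g$ be the average of $g^\ell$ over the $2n$ literals, and $h$ the average of $h^C$ over all clauses. For both signs,
$$|f(F+C)-f(F)|\le\min_{\ell\in C}g^\ell(F)+h^C(F).$$

For a function $\varphi$ and $0\le v\le s$, define $\varphi_v(F)=\mathbb E\varphi(F\cup F'_{s-v})$, where $F'$ is an independent copy of the process. The displayed inequality remains true with subscripts $v$.

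The square of the minimum is at most $g_v^\ell g_v^{\ell'}$ for any two distinct literals $\ell,\ell'$ of $C$. If these are chosen at random from a uniform $C$, each ordered pair has probability at most $2/(2n)^2$. Also $h^C_v\le f_v$. Therefore
$$\frac1N\sum_C\big(f_v(F+C)-f_v(F)\big)^2\le4g_v(F)^2+2f_v(F)h_v(F).\tag{2}$$

Consider the bounded nonnegative martingales
$$Z_v=f_v(F_v),\qquad H_v=g_v(F_v)/\gamma+h_v(F_v)/\gamma^2 .$$
We have $Z_0=R(s)$ and, by symmetry among literals, $H_0=\alpha(s)/\gamma+\beta(s)/\gamma^2$. Let $\xi$ be the first $v\le s$ with $H_v\ge Z_v$, and let $\xi=\infty$ if there is none.

The left side of (2), at $F=F_v$, is the rate of the predictable quadratic variation of $Z$. Before time $\xi$ it is at most $4\gamma^2Z_v^2$. Grönwall's inequality gives
$$\mathbb E Z_{s\wedge\xi}^2\le R(s)^2e^{4\gamma^2T}.$$
If $\xi\le s$, then $Z_\xi\le H_\xi$ by right continuity. If $\xi=\infty$, then $Z_s=Z_s^2$, since $f$ is an indicator. In either case $Z_{s\wedge\xi}\le H_{s\wedge\xi}+Z_{s\wedge\xi}^2$. Optional stopping completes the proof. ∎

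Next we bound $\alpha$ from above. Put $D_j=\{y_1,\dots,y_j\}$ and $F^j=F\wedge y_1\wedge\dots\wedge y_j$. For a constant $\phi\in(0,1)$, define
$$\begin{aligned}
\alpha_j(s)&=\Pr(F_s\text{ is }D_{j+1}\text{-sparse},\ F_s^j\text{ is satisfiable},\ F_s^{j+1}\text{ is not}),\\
\zeta_j(s)&=\Pr(F_s\text{ is }D_j\text{-sparse},\ F_s^j\text{ is satisfiable with at least }\phi n\text{ forbidden literals}).
\end{aligned}$$
Note that $\alpha_0=\alpha$. The next lemma traces a forbidden literal back either to linearly many forbidden literals or, with a small coefficient, to one more.

**Lemma 3.4.** *There are constants $\phi$ and $\Gamma$ such that, for $s\le T$ and integers $j\ge0$ and $u$ with $2(j+1)\le u\le\eta n$,*
$$\alpha_j(s)\le\tfrac1{16}\,\alpha_{j+1}(s)+\Gamma\zeta_{j+1}(s)+e^{-u}.$$

*Proof.* Formulas that are not $u$-thin contribute at most $e^{-u}$. Let $F$ be a $u$-thin formula counted by $\alpha_j$, and let $\mathcal N$ be the set of all clauses containing $\neg y_{j+1}$.

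The formula $(F\setminus\mathcal N)^{j+1}$ is satisfiable: take a satisfying assignment of $F^j$ and set $y_{j+1}$ to true. Choose a maximal $G$ with $F\setminus\mathcal N\subseteq G\subseteq F$ and $G^{j+1}$ satisfiable. Then $G\ne F$, so we can choose $C\in F\setminus G$. By maximality, all literals of $C$ are forbidden in $G^{j+1}$. By Lemma 3.2(2), one of them, say $\ell$, has a variable $y\notin D_{j+1}$ such that $G$ is $(D_{j+1}\cup\{y\})$-sparse.

We now sum over the possible $G$. Since $|\mathcal N|=kN/(2n)$, independence gives, for every fixed $G$,
$$\Pr(G\subseteq F_s\subseteq G\cup\mathcal N)\le\Gamma\Pr(F_s=G),\qquad\Gamma=e^{kT/(2n)}.$$
Requiring also that $F_s$ contain a given $C\in\mathcal N\setminus G$ multiplies this bound by at most $T/N$.

The formulas $G$ for which $G^{j+1}$ has at least $\phi n$ forbidden literals thus contribute at most $\Gamma\zeta_{j+1}$. For any other $G$, and a given $\ell$, there are at most $(\phi n)^{k-2}$ choices of $C$, because $C$ consists of $\neg y_{j+1}$, $\ell$ and $k-2$ further forbidden literals. For each of the at most $2n$ literals $\ell$, the admissible $G$ have total probability at most $\alpha_{j+1}$, by the symmetry that takes $\ell$ to $y_{j+2}$. These cases contribute at most
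$$\Gamma\,\frac TN\,(\phi n)^{k-2}\,2n\,\alpha_{j+1}\le K\phi^{k-2}\alpha_{j+1}.$$
As $k\ge3$, a small $\phi$ makes the coefficient at most $1/16$. ∎

We fix this $\phi$. A formula with $\phi n$ forbidden literals stays satisfiable for only a bounded expected time. We use this after averaging over time. For $\theta>0$, let
$$w(s)=e^{-\theta s}\ \text{ for the sign }-,\qquad w(s)=e^{-\theta(T-s)}\ \text{ for the sign }+,$$
and write $\widehat\varphi=\int_0^Tw(s)\varphi(s)\,ds$.

**Lemma 3.5.** *There is a constant $\theta_0>0$ such that, for $n^{-2/3}\le\theta\le\theta_0$ and both signs,*
$$\widehat\alpha\le K\theta\widehat R,\qquad\widehat\beta\le\theta^2\widehat R,\qquad\max_{s\le T}w(s)R(s)\le3\theta\widehat R.$$

*Proof.* Choose a constant $\kappa\in(0,1)$ with $\binom{\lceil\phi n\rceil}{k}/N\ge2\kappa$. Put
$$u=\lceil\theta T\rceil,\qquad J=\lfloor u/2\rfloor,\qquad b=(3ku/n)^3,\qquad\varepsilon=Te^{-\theta T}.$$
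For small $\theta_0$ we have $u\le\eta n$ and $b\le\theta^2/2\le\kappa$.

We first check that $\varepsilon$ is negligible. We have $R^-\ge0.9$ on $[T/2,T]$, by Lemma 3.1 and the first moment bound $2^n\exp(-s2^{-k})$ on the probability of satisfiability. We have $R^+\ge0.9$ on $[0,\eta n/2]$, by Lemma 3.1 and Hall's theorem. For both signs it follows that $\widehat R\ge\frac14e^{-\theta(T-\eta n/2)}$. Since $\theta n\ge n^{1/3}$, we get, uniformly in $\theta$,
$$\varepsilon=o(\theta^2\widehat R).\tag{3}$$
Lemmas 3.1 and 3.2(1) give $\beta\le bR+e^{-u}$. With (3), this proves the bound on $\widehat\beta$.

We next prove that
$$\kappa\,\widehat\zeta_j\le3\theta\Big(\widehat R+\sum_{i<j}\widehat\alpha_i\Big)\qquad(0\le j\le J),\tag{4}$$
and obtain the bound on $wR$ along the way.

*The sign $-$.* Let $P_j(s)$ be the probability that $F_s$ is $D_j$-sparse and $F_s^j$ is unsatisfiable. Then $P_0=R$ and $P_{j+1}\le P_j+\alpha_j$. By Lemma 3.2(1), a $u$-thin formula in this event leaves it at rate at most $b$. A $u$-thin formula counted by $\zeta_j$ enters it at rate at least $2\kappa-b\ge\kappa$. So (1) gives
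$$P_j'\ge\kappa\zeta_j-bP_j-2e^{-u}.\tag{5}$$
Multiplying by $w$ and integrating by parts, we get $\kappa\widehat\zeta_j\le2\theta\widehat P_j+3\varepsilon$. This implies (4). For $j=0$, (5) also gives $(wR)'\ge-2\theta wR-2e^{-u}$. Integration over $[s,T]$ yields $w(s)R(s)\le2\theta\widehat R+3\varepsilon\le3\theta\widehat R$.

*The sign $+$.* Let $p_j(s)$ be the probability that $F_s^j$ is satisfiable. By (1), $-p_j'\ge\kappa\zeta_j$. Integration by parts gives $\kappa\widehat\zeta_j\le\theta\widehat p_j+\varepsilon$. Satisfiability and sparseness are decreasing events in a product space, so they are positively correlated by Harris's inequality [14]. Hence
$$p_j\le p_0\le2R^+,\tag{6}$$
and (4) follows. As $R^+$ is nonincreasing, $(wR)'\le\theta wR$. Integration over $[0,s]$ yields $w(s)R(s)\le\theta\widehat R+\varepsilon\le3\theta\widehat R$.

Finally, let $\Sigma=\sum_{j<J}8^{-j}\widehat\alpha_j$. Multiply the inequality of Lemma 3.4 by $8^{-j}w$, integrate, and sum over $j<J$. Using (4), we obtain
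$$\Sigma\le\tfrac12\big(\Sigma+8^{-J}T\big)+K\theta(\widehat R+\Sigma)+2\varepsilon .$$
Here $8^{-J}T\le3\varepsilon$, because $\sqrt8>e$. If $\theta_0$ is small, (3) now gives $\widehat\alpha\le\Sigma\le K\theta\widehat R$. ∎

### 3.3 Idle clauses

In a list of clauses, call a clause *idle* if one of its variables occurs in no other clause of the list. Deleting idle clauses from any sublist does not affect its satisfiability.

**Lemma 3.6.** *For every $B>0$ there is $\sigma\in(0,1/4]$ with the following property. Take $L\le Bn$ independent uniform clauses, with $L\to\infty$. Let $\omega\in\{0,\dots,L\}$ be independent of them and satisfy $\omega\le2\sigma L$ whp. Then one can mark $\omega$ positions so that whp all marked clauses are idle, and so that the joint law of clauses and marks is invariant under permutations of the positions.*

*Proof.* Let $\sigma=e^{-2kB}/4$. Each clause is idle with probability at least $(1-k/n)^L\ge4\sigma$. Changing one clause changes the number of idle clauses by at most $2k+1$. By the bounded differences inequality, whp at least $2\sigma L$ clauses are idle. Mark a uniform $\omega$-subset of the idle positions or, if there are too few, of all positions. ∎

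### 3.4 The two tails

**Theorem 3.1.** *Let $k\ge3$ and let $\eta>0$ be sufficiently small. There are $c,K>0$ such that, for all large $n$ and all integers $0\le d\le m^*$, the probabilities*
$$\Pr\big(F(m^*-d)\text{ is unsatisfiable and sparse}\big)\quad\text{and}\quad\Pr\big(F(m^*+d)\text{ is satisfiable}\big)$$
*are both at most $K\exp(-cd^2/n)$. If $d\le cn$, they are both at least $c\exp(-Kd^2/n)$.*

*Proof. Upper bounds in continuous time.* Integrate Lemma 3.3 against $w$, taking $\gamma$ to be a large constant multiple of $\theta$. By Lemma 3.5, the first two terms contribute at most $\widehat R/4$. So there is a constant $K_0$ such that
$$\widehat R\le\tfrac43\,e^{K_0\theta^2n}\,\widehat{R^2}\qquad(n^{-2/3}\le\theta\le\theta_0).\tag{7}$$

Let $s^*<T/2$ be the time at which $F_s$ is satisfiable with probability $1/2$. Regard $R^\pm$ as a function of $z=\pm(s-s^*)$, extended by zero outside its domain. The weight $w$ is proportional to $e^{\theta z}$, and $R(z)\le1/2$ for $z\ge0$. Put
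$$I(\theta)=\theta\int e^{\theta z}R(z)\,dz,\qquad\Psi(\theta)=\max\Big\{1,\ \sup_ze^{\theta z}R(z)\Big\}.$$
Lemma 3.5 and (7) give
$$\Psi(\theta)\le\max\{1,3I(\theta)\},\qquad I(\theta)\le\tfrac43e^{K_0\theta^2n}\Big(1+\theta\int_0^\infty e^{\theta z}R(z)^2\,dz\Big).\tag{8}$$

Define $\theta_1=\Theta(n^{-1/2})$ by $\frac43e^{K_0\theta_1^2n}=\frac32$. Since $R^2\le R/2$ for $z\ge0$, (8) gives $I(\theta_1)\le\frac32+\frac34I(\theta_1)$. Hence $\Psi(\theta_1)\le18$.

For larger $\theta$, insert $R(z)\le\Psi(2\theta/3)e^{-2\theta z/3}$ into (8). This gives $\Psi(\theta)\le16e^{K_0\theta^2n}\Psi(2\theta/3)^2$. So $\Lambda=\log(16\Psi)$ satisfies
$$\Lambda(\theta)\le K_0\theta^2n+2\Lambda(2\theta/3).$$
Because $2(2/3)^2<1$, induction gives $\Lambda(\theta)\le K'\theta^2n$ for all $\theta=(3/2)^i\theta_1\le\theta_0$, where $K'$ is a constant. We enlarge $K'$ so that $T/(2K'n)\le\theta_0$.

If $2K'n\theta_1\le z\le T$, one of these values of $\theta$ lies in $[z/(3K'n),\,z/(2K'n)]$. For that value,
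$$R(z)\le\exp(K'\theta^2n-\theta z)\le\exp\big(-z^2/(6K'n)\big).$$
For smaller $z\ge0$ we have $z=O(\sqrt n)$ and $R(z)\le1/2$. So there is a constant $c_0>0$ with
$$R(z)\le\exp(-c_0z^2/n)\qquad(z\ge0).\tag{9}$$

*Upper bounds for a fixed number of clauses.* Let $m\le2m^*$, and suppose that $z=|m-s^*|$ exceeds a large constant times $\sqrt n$. Let $s$ be the midpoint of $m$ and $s^*$. By Chebyshev's inequality, with probability at least $1/2$ the number of arrivals by time $s$ lies between $m$ and $s^*$.

If $m>s^*$, monotonicity, (6) and (9) show that $F(m)$ is satisfiable with probability at most $4\exp(-c_0z^2/(4n))$.

If $m<s^*$, let $\pi_i=\mathbb Ef^-(F(i))$. For a small constant $\delta$, take $u=\lceil\delta z\rceil$ and $b=(3ku/n)^3$. Lemmas 3.1 and 3.2(1) give $\pi_{i+1}\ge(1-b)\pi_i-e^{-u}$ for $i\le T$. So $\pi_i\ge e^{-2bz}\pi_m-ze^{-\delta z}$ for $m\le i\le s^*$. By (9),
$$\pi_m\le e^{2bz}\big(2e^{-c_0z^2/(4n)}+ze^{-\delta z}\big).$$
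As $z\le T$, a small $\delta$ ensures that $2bz\le\min\{c_0z^2/(8n),\,\delta z/2\}$. Hence $\pi_m\le K\exp(-cz^2/n)$.

After enlarging $K$, both upper bounds hold with the distance measured from $s^*$. We have $\pi_{m^*}\ge1/2-o(1)$, and $F(m^*-1)$ is satisfiable with probability above $1/2$. Thus $|m^*-s^*|=O(\sqrt n)$, and we may measure the distance from $m^*$ after changing the constants.

*Lower bounds.* Apply Lemma 3.6 with $L=2m^*$ and $\omega=\lfloor\sigma L\rfloor$, and let $F(m)$ consist of the first $m$ clauses. Let $\mathcal G$ be the event that the whole list is sparse and all marked clauses are idle. It holds whp and is invariant under permutations of positions.

Condition on the marks. By symmetry, the probability that $\mathcal G$ holds and a given set of $i$ unmarked clauses is satisfiable depends only on $i$. Call it $\psi(i)$; it is nonincreasing. Let $N_m$ be the number of unmarked positions among the first $m$. Then
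$$\Pr(F(m)\text{ is satisfiable, and }\mathcal G)=\mathbb E\psi(N_m).$$
The variable $N_m$ is hypergeometric, with mean $(1-\sigma)m+O(1)$ and variance $O(n)$. Taking $m=m^*-1$, we find that $\psi(i_0)\ge1/4$ for $i_0=\lfloor(1-\sigma)m^*-K\sqrt n\rfloor$, with $K$ large. Therefore
$$\Pr(F(m^*+d)\text{ is satisfiable})\ge\tfrac14\Pr(N_{m^*+d}\le i_0).$$
For $|m-m^*|\le cn$, Stirling's formula shows that $N_m$ takes each integer value at distance $y\le cn$ from its mean with probability at least $cn^{-1/2}\exp(-Ky^2/n)$. Summing over the $\lceil\sqrt n\rceil$ values just below $i_0$ gives the required bound when $d/n$ is at most a small constant.

For the other tail, replace "satisfiable" by "unsatisfiable" in the definition of $\psi$, which makes it nondecreasing. Taking $m=m^*$ gives $\psi(i_1)\ge1/4$ for $i_1=\lceil(1-\sigma)m^*+K\sqrt n\rceil$. We bound $\Pr(N_{m^*-d}\ge i_1)$ in the same way, and note that $\mathcal G$ implies sparseness. ∎

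Sparseness cannot be dropped from the upper bound. With linearly many clauses, all $2^k$ clauses on $k$ given variables are present with probability $n^{-O(1)}$.

## 4 The phase transition in multi-component models

### 4.1 The square-root law

Sparseness passes from a pool to all its residual formulas at once. We therefore pay for its failure only once per component, and can use the Gaussian bound for each assignment to $X$.

**Theorem 4.1.** *Let $k\ge3$, $a\ge1$ and $r_0>0$. There are $c_1,K_1>0$, depending only on $k$, $a$ and $r_0$, with the following property. Fix $t\ge1$, and let $A=A(n)\to\infty$ with $A\le r_0n$. A random QBF of load $M$ from $t$-$Q(a,k;A,n;m)$ or from $t$-$Q^{gctd}(a,k,A,n)$ is*

1. *whp true if $M\le m^*-K_1\sqrt{An/t}$;*
2. *whp false if $M\ge m^*-c_1\sqrt{An/t}$.*

*Proof.* Write $\Delta=\sqrt{An/t}$. Then $\Delta/\sqrt n\to\infty$ and $\Delta\le\sqrt{r_0}\,n$.

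*Part 1.* Each pool has at most $2^{a+k}n$ clauses. Choose $\eta$ small enough for Theorem 3.1 and for Lemma 3.1 with $B=2^{a+k}$. Whp all $t$ pools are sparse, and then so are all residual formulas.

Put $d=m^*-M$ and fix an assignment to $X$. A residual formula consists of independent uniform clauses. Their number is $M$ in the controlled case, and binomial with mean $M$ in the Chen–Interian case. By Hoeffding's inequality, it exceeds $m^*-d/2$ with probability at most $\exp(-cd^2/n)$. By Theorem 3.1, the residual formula is thus unsatisfiable and sparse with probability at most $K\exp(-cd^2/n)$. The components are independent, so
$$\Pr(\text{the QBF is false})\le o(1)+2^AK^te^{-ctd^2/n}\le o(1)+2^AK^te^{-cK_1^2A}.$$
This tends to 0 once $cK_1^2\ge1$.

*Part 2.* We take $c_1$ small enough that $M\ge m^*/2$. If $M\ge2m^*$, a fixed assignment whp leaves at least $3m^*/2$ clauses in each component, and so falsifies the QBF whp. Passing to subsequences, we may therefore assume that $m^*/2\le M\le2m^*$.

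We first prepare the two models. In the controlled case, apply Lemma 3.6 independently to each pool, with $L=2^aM$ and $\omega$ binomial with parameters $L$ and $\sigma$. By symmetry, the positions are then marked independently with probability $\sigma$.

In the Chen–Interian case, mark nothing and put $\sigma=0$. Replace the length of each component by an independent Poisson variable with mean $m-A^{1/4}\sqrt n$. Whp this only deletes clauses, so it suffices to falsify the new QBF. Its load, which we again call $M$, differs from the old one by $o(\Delta)$.

We now assign $x_1,\dots,x_A$ in order. Suppose that $x_1,\dots,x_{v-1}$ have been assigned. For $i\in\{0,1\}$, let $B^i_{v,j}$ count the unmarked clauses of $G_j$ whose last universal variable is $x_v$ and whose universal literals all become false when $x_v=i$. Put
$$W_v=\sum_{j=1}^t\big(B^1_{v,j}-B^0_{v,j}\big),$$
and set $x_v=1$ exactly when $W_v>0$.

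Let $M_v=M\binom{v-1}{a-1}/\binom Aa$, so that $\sum_vM_v=M$. Each step inspects new universal parts. Whatever the earlier choices, the $2t$ counts at step $v$ are independent. They are Poisson with mean $M_v$ in the Chen–Interian case, and binomial with parameters $M_v$ and $1-\sigma$ in the controlled case. Hence the counts at different steps are independent too.

For $v>A/2$ we have $M_v\ge cn/A$. So the centered variable $W_v$ has variance $V\ge ctn/A\ge c/r_0$. The fourth cumulant of a Poisson or binomial variable is at most its variance, so $\mathbb EW_v^4\le V+3V^2\le KV^2$. Hölder's inequality gives
$$\mathbb E|W_v|\ge V^{3/2}\big/(\mathbb EW_v^4)^{1/2}\ge c\sqrt{tn/A}.$$
By symmetry among the components, the count selected at any step $v$ satisfies
$$\mathbb EB^{x_v}_{v,j}=(1-\sigma)M_v+\frac{\mathbb E|W_v|}{2t}.$$
Its variance is at most $\sum_i\mathbb E\big(B^i_{v,j}-(1-\sigma)M_v\big)^2\le2M_v$.

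Summing over $v$, the number of unmarked clauses in each residual formula has mean at least $(1-\sigma)M+c\Delta$ and variance $O(n)$. So there is $c_2>0$, independent of $t$ and $c_1$, such that whp each of the $t$ residual formulas has at least
$$(1-\sigma)M+3c_2\Delta\tag{10}$$
unmarked clauses. Decrease $c_2$ so that $2c_2\Delta\le M$, take $c_1\le c_2$, and put $m'=\lfloor M+2c_2\Delta\rfloor$. Then $(m'-m^*)/\sqrt n\to\infty$. By Theorem 3.1, $F(m')$ is whp unsatisfiable.

In the Chen–Interian case, our assignment is independent of the existential parts. By (10), each residual formula whp contains at least $m'$ independent uniform clauses, and so is whp unsatisfiable.

In the controlled case, consider the first $m'$ clauses of a pool. Whp they are unsatisfiable, they remain so when the marked ones are deleted, and the number of unmarked ones among them is at most (10). Now condition on the marks of all components. This determines our assignment and leaves the unmarked clauses of each pool exchangeable. A set of unmarked positions is then at least as likely to be unsatisfiable as any set of unmarked positions of smaller or equal size. Hence each residual formula is whp unsatisfiable.

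Since $t$ is fixed, in both cases whp all residual formulas are unsatisfiable. ∎

The assignment in part 2 is computed in randomized polynomial time. Thus a single greedy pass obtains a constant fraction of the shift that the best of all $2^A$ assignments can obtain.

### 4.2 The effect of the number of components

**Corollary 4.1.** *Fix $k\ge3$, $a\ge1$ and $r_0>0$. There are $c,K>0$ such that the following hold for every fixed $t\ge1$ and all fixed $\rho,\nu>0$.*

1. *A QBF from $t$-$Q^{ctd}(k+1,\lfloor\rho n\rfloor,n)$ is whp true if $\rho<\rho(k)-K/\sqrt t$, and whp false if $\rho>\rho(k)-c/\sqrt t$.*
2. *Let $0<r\le r_0$ and $A=\lfloor rn\rfloor$. A QBF from $t$-$Q(a,k;A,n;\lfloor\nu(A+n)\rfloor)$ is whp true if $\nu(1+r)/2^a<\rho(k)-K\sqrt{r/t}$, and whp false if $\nu(1+r)/2^a>\rho(k)-c\sqrt{r/t}$.*
3. *If $a\ge2$, a QBF from $t$-$Q^{gctd}(a,k,\lfloor\rho n^{1/a}\rfloor,n)$ is whp true if $\rho<(a!\,\rho(k))^{1/a}$, and whp false if $\rho>(a!\,\rho(k))^{1/a}$.*

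*Proof.* We combine Theorems 2.1 and 4.1. In part 1, a fixed assignment falsifies the QBF whp if $\rho>\rho(k)$. Otherwise $M=A\le\rho(k)n$, and $\Delta/n\to\sqrt{\rho/t}$. For the claim of falsity we choose $c\le\rho(k)/2$, so that $\rho\ge\rho(k)/2$. In part 2, $M/n\to\nu(1+r)/2^a$ and $\Delta/n\to\sqrt{r/t}$. In part 3, $M/n\to\rho^a/a!$ and $\Delta=o(n)$. ∎

By part 1, if $\rho$ is slightly below $\rho(k)$, the controlled QBF is whp false for $t=1$ and whp true for every large fixed $t$. Part 2 gives the same conclusion for the Chen–Interian model. So Theorems 3.3 and 3.4 of the preprint [2] fail whenever clauses have at least three existential literals. Their assertions that formulas are true below the single-component transition remain valid.

For propositional formulas the identity used in [2] is correct, and [2] observes that the transition moves to the right as $t$ grows. Theorem 3.1 gives the order of that movement.

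**Corollary 4.2.** *For $k\ge3$ there are $c,K>0$ with the following property. Let $t=t(n)\to\infty$ with $\log t=o(n)$. The disjunction of $t$ independent copies of $F(m)$ is whp satisfiable if $m\le m^*+c\sqrt{n\log t}$, and whp unsatisfiable if $m\ge m^*+K\sqrt{n\log t}$.*

*Proof.* Let $p$ be the probability that $F(m)$ is satisfiable. For suitable constants, Theorem 3.1 and monotonicity give $p\ge t^{-1/2}$ in the first case and $p\le t^{-2}$ in the second. The disjunction is satisfiable with probability $1-(1-p)^t$. ∎

## 5 Random disjunctive programs

Amendola et al. [2, Section 4] extend the translation of Eiter and Gottlob [10]. To a multi-component QBF $\Phi$ they assign a disjunctive logic program $P_{\overline\Phi}$ that has an answer set if and only if $\Phi$ is false.

**Corollary 5.1.** *Let $\Phi$ be a random QBF satisfying the assumptions of Theorem 4.1. Whp $P_{\overline\Phi}$ has no answer set if $M\le m^*-K_1\sqrt{An/t}$, and whp it has one if $M\ge m^*-c_1\sqrt{An/t}$.*

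*Proof.* Apply Theorem 4.1 and the equivalence above. ∎

## 6 Conclusions

We determined the order of the distance between the transitions of random 2QBFs and random $k$-SAT. For $k\ge3$, fixed $t$, and $A\to\infty$ with $A=O(n)$, it is $\sqrt{An/t}$ in both the Chen–Interian and the controlled models. Up to constant factors, using $t$ components has the same effect on the transition as dividing the number of universal variables by $t$. The restriction $k\ge3$ is necessary: with two existential literals, $O(\log n)$ universal variables can already move the critical density by a constant [8].

Our constants are far apart, and the proofs give no information inside the interval between the two bounds. It is natural to ask whether the shift divided by $\sqrt{An/t}$ converges when $A\to\infty$ and $A=o(n)$, and whether the limit is the same for every $t$.
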